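# The Cost of Choosing AdaBoost's Weak Hypotheses by Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

AdaBoost weights a hypothesis by its error, but the hypothesis is usually chosen by information gain or the Gini index. We determine the worst-case cost of this mismatch on data that $N$ Boolean features separate with margin $\gamma$. If the most informative feature is used as it stands, AdaBoost converges exponentially when $\gamma>\gamma^*\approx0.5546$, and it can stall forever when $\gamma<\gamma^*$. Labeling each leaf by majority removes the stall, but squares the usual dependence on $\gamma$. For small $\gamma$, greedy trees of depth $d\le c/\gamma^2$ need $\Theta(\ln(1/\epsilon)/(d^2\gamma^4))$ rounds to reach training error $\epsilon\le 1/16$. With stumps and $m$ examples, the testing error after sufficiently many rounds is of order $\min\{1,\ln N/(\gamma^4m)\}$, up to a logarithmic factor, provided $N\ge\gamma^{-C}$ and $m\ge C\gamma^{-4}\ln(1/\gamma)$. When $m\ge C\gamma^{-6}\ln N$, the lower bound holds at every stopping time.

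## 1 Introduction

In the paper introducing InfoBoost, Aslam [1] also ran AdaBoost [3] with a weak learner that maximizes *mutual information*. It stopped improving after about fifty rounds. His explanation was that the most informative hypothesis can have error $1/2$, in which case AdaBoost leaves the distribution unchanged.

There is an obvious repair: keep the most informative *split*, but let each side predict its own majority label. Decision tree learners do exactly this [2], and AdaBoost has long been run with them [9]. With the Gini index and trees of depth one, it is the default AdaBoost of scikit-learn 1.6.

In this paper, we ask when the stall can occur and whether the repair restores AdaBoost's guarantees. The first question has a sharp answer. The critical margin is the root $\gamma^*\approx0.5546$ of
$$\gamma\ln\frac{1+\gamma}{1-\gamma}=\ln2 .$$
The answer to the second is no. The repaired algorithm converges, but with stumps and small $\gamma$ it can need order $\gamma^{-4}$ rounds. Given enough features, it can also need order $\gamma^{-4}\ln N$ examples. Choosing among the *same* features by error gives $\gamma^{-2}$ in both places. These results hold for information gain, the Gini index and Aslam's *Opt* criterion, however ties are broken. For the number of rounds, we also determine the effect of tree depth.

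The standard analyses assume that every hypothesis has edge at least $\gamma$. This includes the "non-optimal" case of Rudin, Daubechies and Schapire [10] and the tight generalization bound of Høgsgaard [6], whose lower half uses a specially designed weak learner [7]. A learner that maximizes gain need not satisfy this assumption. The argument of Kearns and Mansour [8] easily shows that its edge is $\Omega(\gamma^2)$. Our main contribution is to show that this quadratic loss can persist throughout a run and can show up in the actual training and testing errors.

The closest earlier result is that of Hatano and Warmuth [5]. They showed that AdaBoost uses one-sided hypotheses poorly, needing $\Omega(k^2\log m)$ rounds on disjunctions of $k$ literals. Such disjunctions have margin of order $1/k$, so this is the usual $\gamma^{-2}$ rate. We use the same effect in a setting where far better hypotheses are always available and are passed over. Our overfitting construction also borrows the idea of fitting a sample with random hypotheses from [4, 7].

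## 2 Motivation

Fix features $\phi_1,\dots,\phi_N:\mathcal X\to\{-1,+1\}$. A sample or distribution has *margin* $\gamma$ if there are weights with $\sum_i|w_i|\le1$ such that $y\sum_iw_i\phi_i(x)\ge\gamma$ for all of its examples. We assume that both labels occur.

> Given $(x_1,y_1),\dots,(x_m,y_m)$, let $D_1$ be uniform. For $t=1,\dots,T$:
>
> 1. Obtain $h_t:\mathcal X\to\{-1,+1\}$ from the weak learner on $D_t$.
> 2. Compute the *edge* $r_t=\mathbb E_{D_t}[yh_t(x)]$ and set $\alpha_t=\frac12\ln\frac{1+r_t}{1-r_t}$.
> 3. Let $D_{t+1}(i)\propto D_t(i)\exp(-\alpha_ty_ih_t(x_i))$.
>
> Output the sign of $f_T=\sum_t\alpha_th_t$, with $\operatorname{sign}(0)=+1$.

*Figure 1: AdaBoost. If $|r_t|=1$, it stops with the perfect hypothesis $r_th_t$.*

The update in Figure 1 divides the weights of correct examples by $1+r_t$ and all others by $1-r_t$. Thus $h_t$ has edge zero under $D_{t+1}$. The training error is at most [3]
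$$\exp\Big(-\tfrac12\sum_t r_t^2\Big).\tag{1}$$

Figure 2 shows how edge and information can disagree. The hypothesis $h_2$ is more informative than $h_1$, yet it contributes 25 times less to the exponent in Equation 1. The most informative hypothesis, $h_3$, contributes nothing.

| | true neg. | false pos. | false neg. | true pos. | edge | information (bits) |
|---|---|---|---|---|---|---|
| $h_1$ | .275 | .225 | .225 | .275 | .10 | .007 |
| $h_2$ | .500 | 0 | .490 | .010 | .02 | .010 |
| $h_3$ | .250 | .500 | 0 | .250 | 0 | .123 |

*Figure 2: Three joint distributions of label and prediction.*

We treat several measures of information at once. A *criterion* is an even continuous function $\psi$ on $[-1,1]$ with $\psi(0)=0$ and $\psi(1)=1$, such that $\psi''\ge1$ on $(-1,1)$ and $\psi''\le2$ on $[-\frac12,\frac12]$. It follows that
$$r^2/2\le\psi(r)\le\min\{|r|,4r^2\}.$$

Given a distribution $D$, let $b=\mathbb E_D[y]$ be its *bias*, and let $b(L)=\mathbb E_D[y\mid L]$. The *gain* of the feature that equals $+1$ exactly on $L$ is
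$$\Delta(L)=D(L)\psi(b(L))+D(L^c)\psi(b(L^c))-\psi(b).$$
The following are all criteria:

- $\psi(r)=1-H_2(\frac{1+r}2)$, whose gain is mutual information in bits;
- $\psi(r)=r^2$, which gives the Gini index;
- $\psi(r)=1-\sqrt{1-r^2}$, which gives the Opt criterion of [1].

We consider three weak learners, the first two from [1].

1. *Error* returns a feature or negated feature of largest edge.
2. *Mutual Information* returns a feature of largest mutual information with the label.
3. *Tree*$(\psi,d)$ grows a tree for $d$ levels. It splits each impure node on a feature of largest gain under the conditional distribution at that node, and it labels each leaf by weighted majority. For $d=1$ it returns a *stump*.

Our lower bounds obtain their margin from features that we call *voters*. Fix a pattern $\xi\in\{-1,+1\}^q$ with mean $\gamma$, and give each example a shift $i\in\mathbb Z_q$. Voter $l\in\mathbb Z_q$ outputs $y\xi_{l+i}$. The voters average to $y\gamma$ on every example, so the margin is $\gamma$. On a set of equally weighted examples with label $y$ that is evenly divided among the shifts, each voter has mean $y\gamma$.

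## 3 Training Error

### 3.1 Analysis of One Round

We first collect some estimates for the gain. Write $\Gamma(r)=\psi(r)-\psi(b)-\psi'(b)(r-b)$, so that
$$\Delta(L)=D(L)\Gamma(b(L))+D(L^c)\Gamma(b(L^c)).\tag2$$
We always have $\Gamma(r)\ge(r-b)^2/2$, and we have $\Gamma(r)\le(r-b)^2$ when $|r|,|b|\le\frac12$. If $\phi$ is the feature of $L$, then
$$D(L)(b(L)-b)^2+D(L^c)(b(L^c)-b)^2=\frac{\operatorname{Cov}(y,\phi)^2}{\operatorname{Var}\phi},$$
where
$$\operatorname{Cov}(y,\phi)=\tfrac{1-b^2}{2}\big(\mathbb E[\phi\mid y=1]-\mathbb E[\phi\mid y=-1]\big).$$
This gives part (a) of the lemma below.

For part (b), fix the class weights $\pi_y$ and $\pi_{-y}$. Let $u$ and $v$ be the weights of the labels $y$ and $-y$ inside $L$, and say that $L$ *favors* $y$ if $u/\pi_y>v/\pi_{-y}$. Up to a constant, the gain is a sum of two perspectives of $\psi$, so it is convex in $(u,v)$. By (a), it vanishes exactly when $u/\pi_y=v/\pi_{-y}$. It therefore increases strictly as either coordinate moves away from that line.

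For part (c), suppose $|b|,D(L)\le\frac1{10}$. Then $|\Gamma(r)-\psi(r)|\le5|b|$ for all $r$. Also $|b(L^c)-b|\le2D(L)/D(L^c)$, so the last term of Equation 2 is at most $5D(L)^2$.

For part (d), suppose $|b|\le\frac14$ and both class means of $\phi$ have magnitude at most $\kappa\le\frac15$. Then $|\operatorname{Cov}(y,\phi)|\le\kappa$ and $|\mathbb E\phi|\le\kappa$. Both leaf biases are within $\kappa/(1-\kappa)\le\frac14$ of $b$, so $\Delta\le\kappa^2/(1-\kappa^2)$.

**Lemma 1** *For every criterion and every joint distribution of the label and a feature $\phi$:*

*(a) $\Delta(L)\ge\frac12D(L)(b(L)-b)^2$ and $\Delta(L)\ge\frac12\operatorname{Cov}(y,\phi)^2$.*

*(b) If $L$ favors $y$, then increasing $u$ or decreasing $v$ strictly increases the gain.*

*(c) If $|b|,D(L)\le\frac1{10}$, then $|\Delta(L)-D(L)\psi(b(L))|\le5D(L)(|b|+D(L))$.*

*(d) If $|b|\le\frac14$ and $|\mathbb E[\phi\mid y]|\le\kappa\le\frac15$ for both labels, then $\Delta(L)\le2\kappa^2$.*

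Next, consider a hypothesis that labels $L$ and $L^c$ by majority, where $D(L)\le\lambda\le\frac1{20}$ and $|b|\le3\lambda$. Its edge satisfies $r\le2D(L)+|b|\le5\lambda\le\frac14$, so $\alpha\le r/(1-r^2)\le6\lambda$. After the update its edge is zero. If the hypothesis is constant, the new bias is therefore zero. Otherwise the new bias is twice the new value of $\mathbb E[y\mathbf 1_L]$, so its magnitude is at most $2D(L)/(1-r)\le3\lambda$.

**Lemma 2** *Let $\lambda\le\frac1{20}$, $D(L)\le\lambda$ and $|b|\le3\lambda$. A round that labels $L$ and $L^c$ by majority has $\alpha\le6\lambda$ and preserves $|b|\le3\lambda$. The new $|b|$ is also at most twice the new weight of $L$.*

We will use two more elementary facts.

- **(F1)** If some weights are within a factor $\omega$ of one another, and the largest few are multiplied by a common number in $[1/\omega,1]$, then they remain within a factor $\omega$.
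- **(F2)** If a hypothesis is correct on a $\beta$ fraction of the weight of a set, then the unnormalized weight of that set is multiplied by $\beta e^{-\alpha}+(1-\beta)e^\alpha\ge e^{\alpha-2\alpha\beta}$.

### 3.2 The Stalling Threshold

We begin with the Mutual Information learner. We compare the least information that a margin guarantees with the most information that a hypothesis of edge zero can have. In this subsection, information and the binary entropy $\mathsf H$ are in nats. By symmetry, let $+1$ be the lighter label, with weight $p\in(0,\frac12]$.

Suppose the margin is $\gamma<1$. Consider the randomized hypothesis that uses $\operatorname{sign}(w_i)\phi_i$ with probability $|w_i|$ and otherwise tosses a coin. It is correct on each example with probability at least $(1+\gamma)/2$. By Lemma 1(b), its information is at least
$$I_\gamma(p)=\mathsf H\big(\tfrac{1-\gamma}2+\gamma p\big)-\mathsf H\big(\tfrac{1-\gamma}2\big),$$
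which is increasing in $\gamma$. Mutual information is convex in the conditional law of the prediction, so some feature has at least this much information.

For fixed $p$, the joint distributions of edge zero form a segment, and information is largest at an endpoint. One endpoint has true positive weight $p$ and false positive weight $\frac12$. The other is its negation. Both have information
$$J(p)=p\ln2-(1-p)\ln(1-p)-(\tfrac12+p)\ln(1+2p).$$
The functions $I_\gamma$ and $J$ vanish at $0$. Differentiating, we find
$$I_\gamma'(0)=\gamma\ln\frac{1+\gamma}{1-\gamma},\qquad J'(0)=\ln2,$$
$$I_\gamma''(p)\ge-\frac{4\gamma^2}{1-\gamma^2},\qquad J''(p)=-\frac3{(1-p)(1+2p)}\le-\frac83 .$$
At $\gamma=\gamma^*<0.56$, the slopes at $0$ agree and $I''_{\gamma^*}>-2$. Hence $I_\gamma(p)>J(p)$ for all $p\in(0,\frac12]$ and all $\gamma\ge\gamma^*$.

Let $\gamma>\gamma^*$. We claim that the selected edges are bounded away from zero, uniformly over samples and distributions. If not, take a convergent sequence of selected joint distributions whose edges tend to zero.

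If $p$ has a positive limit, then $J(p)\ge I_\gamma(p)$ at that limit, a contradiction. If $p\to0$, let $P$ and $Q$ be the laws of the prediction on positive and negative examples. Since the edge tends to zero, $Q$ tends to the uniform law. The information is then at most $p\,\mathrm{KL}(P\|Q)\le p(\ln2+o(1))$. This contradicts $I'_\gamma(0)>\ln2$.

Now let $\gamma<\gamma^*$. Increasing $\gamma$ slightly, we may assume that it is rational. Choose a small rational $p$ with $J(p)>I_\gamma(p)$, and a small rational $\nu>0$. Form a sample with a feature $\phi_0$ and three cells:

- positives with $\phi_0=+1$, of mass $p$;
- negatives with $\phi_0=+1$, of mass $\frac12-\nu$;
- the remaining negatives, with $\phi_0=-1$.

Divide each cell evenly among the shifts, and let the other features be the voters. For small $\nu$, continuity shows that $\phi_0$ is selected first. After the update it has edge zero and information $J(p')$, where $p'=p/(1+2\nu)$. Each voter has information $I_\gamma(p')<J(p')$. So $\phi_0$ is selected forever, and all later weights $\alpha_t$ are zero. We have proved the following.

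**Theorem 1** *Run AdaBoost with the Mutual Information learner.*

*(i) For each $\gamma>\gamma^*$ there is $c_\gamma>0$ such that, on every sample of margin $\gamma$, the training error after $T$ rounds is at most $e^{-c_\gamma T}$.*

*(ii) For each $\gamma<\gamma^*$ and $\nu>0$, there is a sample of margin $\gamma$ on which the training error is at least $\frac12-\nu$ after every round.*

### 3.3 Majority Labels

We now adapt the argument of Kearns and Mansour [8] to bound the edge $r$ of Tree$(\psi,d)$. At an impure node of bias $b$, the margin supplies a feature whose class means differ by at least $2\gamma$. By Lemma 1(a), the gain there is at least $\frac12\gamma^2(1-|b|)^2$. This bound is trivially true at pure nodes.

The weighted average of $|b|$ over a level is nondecreasing with depth, and it equals $r$ at the leaves. By Jensen's inequality, each level therefore raises the weighted average of $\psi(b)$ by at least $\frac12\gamma^2(1-r)^2$. Since $\psi(b)\le|b|$, we get $r\ge\frac12d\gamma^2(1-r)^2$. Equation 1 then gives the following.

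**Theorem 2** *On a sample of margin $\gamma$, Tree$(\psi,d)$ always has edge at least $\min\{\frac12,\,d\gamma^2/8\}$. AdaBoost with this learner has training error at most $\epsilon$ whenever*
$$T\ge\max\Big\{8,\ \frac{128}{d^2\gamma^4}\Big\}\ln\frac1\epsilon .$$

### 3.4 A Matching Lower Bound

Let $\gamma=1/q$ with $q$ odd, and put $k=\lfloor q^2/30\rfloor$. Suppose $\lambda=d/k\le\frac1{100}$. Given $\epsilon\le\frac1{16}$, let $s=\lfloor1/(4\epsilon)\rfloor$. The sample has the following cells, each evenly divided among the shifts:

- $k$ *blocks* $B_1,\dots,B_k$, each containing $qs$ positives;
- a set $B_0$ of $qk$ further positives;
- $qk(s+1)$ negatives.

The features are the voters and the indicators of $B_1,\dots,B_k$. Only the voters distinguish $B_0$ from the negatives. Until a voter is used, the training error is thus at least $1/(2(s+1))>\epsilon$.

Let $\sigma=D(B_0)/D(B_1\cup\dots\cup B_k)$, which is initially $1/s$. We show by induction that, for as long as $\sigma\le1$:

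- no voter is used, and weights are constant on each cell;
- $|b|\le3\lambda$;
- the block weights are within a factor $\frac32$ of one another.

Under these conditions, each block has weight between $0.16/k$ and $0.78/k$. Consider a node obtained by removing fewer than $d$ blocks. Its bias has magnitude at most $4\lambda/(1-\lambda)\le0.05$. By Lemma 1(a), each remaining block has gain at least $\frac12(0.16/k)(0.95)^2>1/(14k)$ at this node. By Lemma 1(d), each voter has gain at most $2\gamma^2\le1/(15k)$. The node is therefore split on a block, and by Lemma 1(b) this is a heaviest remaining block.

It follows that the tree predicts $+1$ on the union $L$ of $d$ heaviest blocks, and predicts the majority label on $L^c$. Since $D(L)\le\lambda$, Lemma 2 gives $\alpha\le6\lambda$ and preserves the bound on $b$. Since $e^{2\alpha}\le\frac32$, (F1) preserves the bound on the block weights. This completes the induction.

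A constant tree leaves $\sigma$ unchanged. Any other tree is wrong on $B_0$ and correct on at most a $\frac32\lambda$ fraction of the block weight. By (F2), it multiplies $\sigma$ by at most $e^{3\alpha\lambda}\le e^{18\lambda^2}$. So no voter is used in the first $\ln s/(18\lambda^2)$ rounds.

Finally, $\ln s\ge\frac13\ln(1/\epsilon)$. For general $\gamma$, we take the largest odd $q\le1/\gamma$.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. For all $\gamma$, all depths $1\le d\le c/\gamma^2$ and all $\epsilon\le\frac1{16}$, there is a sample of margin $\gamma$, with $O(\gamma^{-2})$ features and $O(\gamma^{-3}/\epsilon)$ examples, on which AdaBoost with Tree$(\psi,d)$ has training error greater than $\epsilon$ for every criterion $\psi$ and every*
$$T\le\frac{c\,\ln(1/\epsilon)}{d^2\gamma^4}.$$

### 3.5 Comparison to the Error Learner and to InfoBoost

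The Error learner always has edge at least $\gamma$, so $2\gamma^{-2}\ln(1/\epsilon)$ rounds suffice with it. By Theorems 2 and 3, greedy trees need depth $\Theta(1/\gamma)$ just to match this guarantee for single features.

The loss also disappears if we keep the criterion and change the booster. Some feature has $D(L)|b(L)|+D(L^c)|b(L^c)|\ge\gamma$. For the feature of largest gain, the average of $\psi$ over its two leaf biases is therefore at least $\gamma^2/2$, and their mean square is at least $\gamma^2/8$. InfoBoost's training error is at most the product, over rounds, of the leaf averages of $\sqrt{1-b(\cdot)^2}$ [1, Theorem 2], where pure leaves receive infinite weight. Each factor is at most $1-\gamma^2/16$.

So InfoBoost needs only $O(\gamma^{-2}\ln(1/\epsilon))$ rounds with the same rule for choosing splits. Its advantage with informative hypotheses, observed in [1], is quadratic in the worst case even after AdaBoost's stall is repaired.

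## 4 Testing Error

We now restrict attention to stumps and to $m$ independently drawn examples. We use the following result of Høgsgaard [6], which sharpens the margin analysis of [11]. Suppose a weak learner always has edge at least $g$ and returns hypotheses from a class of VC dimension $V$. After $T\ge4g^{-2}\ln m$ rounds, with probability at least $1-\delta$, AdaBoost has testing error
$$O\Big(\frac{V\operatorname{Ln}(g^2m/V)}{g^2m}+\frac{\ln(1/\delta)}m\Big),$$
where $\operatorname{Ln}x=\max\{1,\ln x\}$. There are at most $2N+2$ stumps, and Theorem 2 gives $g=\gamma^2/8$.

**Theorem 4** *Let $N,m\ge2$. On a distribution of margin $\gamma$, after $T\ge256\gamma^{-4}\ln m$ rounds, AdaBoost with Tree$(\psi,1)$ has testing error*
$$O\Big(\frac{\ln N\,\ln m}{\gamma^4m}+\frac{\ln(1/\delta)}m\Big)$$
*with probability at least $1-\delta$.*

For the Error learner, the same bound holds with $\gamma^2$ in place of $\gamma^4$. The rest of this section shows that the fourth power is necessary. We again keep the learner occupied with about $\gamma^{-2}$ blocks. This time, each block feature comes in many versions that behave randomly on a small part of the distribution. The learner picks the versions that best fit the sample, and it never needs a voter.

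### 4.1 The Construction

Throughout, $c$ is a small constant and $C$ is a large one, both depending only on $\psi$. Let $\gamma=1/q$ with $q\ge C$ odd, and assume $N\ge q^C$ and $m\ge Cq^4\ln q$. Put
$$k=\Big\lfloor\frac{q^2}{2000}\Big\rfloor,\qquad\eta=\frac{480}k,\qquad\epsilon=\min\Big\{10^{-3},\frac{cq^4\ln N}m\Big\},$$
$$n=\epsilon m,\qquad M=\big\lceil800\,n\,\eta^{-2}e^{4\eta^2n}\big\rceil .$$
Then $n\ge q^4$ and $\ln M\le5\eta^2n+O(\ln q)$.

The label $y$ is uniform. With probability $1-\epsilon$, the example is *common*: it lies in a uniformly chosen block $B_{y,j}$ with $j\in[k]$, and it has a uniform shift. Otherwise it is *rare*, and it carries uniform bits $z\in\{-1,+1\}^M$. Let $S_y$ and $R_y$ denote the common and rare examples with label $y$. There are three kinds of features.

1. The *voters* are as before on common examples, and they equal $y$ on rare ones.
2. The two *indicators* are the features of the sets $R_+$ and $R_-$.
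3. For each label $y$, each $j\in[k]$ and each $a_+,a_-\in[M]$, there is a *$y$-decoy*, the feature of the set
$$B_{y,j}\ \cup\ \{x\in R_y:z_{a_y}=1\}\ \cup\ \{x\in R_{-y}:z_{a_{-y}}=-1\}.$$

The margin is $\gamma$. There are $q+2+2kM^2\le N$ features, and we pad with constant features. Note that a stump predicting $y$ on a $y$-decoy and $-y$ elsewhere is correct on an example of $R_{y'}$ exactly when $z_{a_{y'}}=1$.

We fix a constant $\omega\in(1,1.01]$ in Section 4.2. With probability at least $0.9$, the sample has the following properties.

- **(S1)** Block sizes are within a factor $\omega$ of one another, the initial bias satisfies $|b|\le1/k$, and $n/4\le|R_y|\le n$ for both $y$.
- **(S2)** On each block, each voter has mean of magnitude at most $2\gamma$.
- **(S3)** For each $y$ and $a$, at most two thirds of $R_y$ has $z_a=1$.
- **(S4)** For each $y$ and each distribution on $R_y$, some $a$ has $\mathbb E z_a\ge\eta$.

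The first three follow from Chernoff and Hoeffding bounds, with failure probability tending to zero as $q$ grows. For (S2), each block has at least $m/(4k)\ge Cq^2\ln q$ examples. For (S3), the failure probability given (S1) is at most $2Me^{-n/72}$.

For (S4), condition on the size of $R_y$, and let $z_{i,a}$ be bit $a$ of example $i\in R_y$. Set
$$W_a=\prod_{i\in R_y}(1+2\eta z_{i,a})\ge0,\qquad X_i=\sum_{a=1}^MW_a(z_{i,a}-\eta).$$
Then $\mathbb EX_i=M\eta$ and $\operatorname{Var}X_i\le4Me^{4\eta^2n}$. By Chebyshev's inequality and a union bound over at most $2n$ examples, all the $X_i$ are positive with probability at least $0.99$. Averaging the $X_i$ under any distribution on $R_y$ then gives (S4).

From now on we fix a sample satisfying (S1)–(S4).

### 4.2 Analysis

We will show that the following invariant holds in every round.

> **(I)** Weights are constant on each block, and blocks with the same label have weights within a factor $\omega$. Also $\rho:=\max_yD(R_y)\le0.003$ and $|b|\le0.009$.

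It holds initially. It implies that $D(S_y)\in[0.49,0.51]$ and that each block has weight in $[0.48/k,\,0.52/k]$.

**The selected feature.** Assume (I). By Lemma 1(a), one of the indicators has gain at least $\rho/3$. If $\rho\le1/(20k)$, the same bound gives every decoy gain at least $0.1/k$. So the largest gain is at least $\max\{\rho/3,\,1/(60k)\}$.

By (S2) and Lemma 1(d) with $\kappa=2\gamma+3\rho$, a voter has gain at most
$$16\gamma^2+36\rho^2<\frac1{120k}+\frac\rho6 .$$
Hence *no voter is selected*.

A selected $y$-decoy must favor $y$, since otherwise the indicator of $R_{-y}$ has larger gain by Lemma 1(b). That lemma also shows that the decoy uses a heaviest block of label $y$, and that each $a_{y'}$ maximizes $\mathbb E_D[z_a\mid R_{y'}]$. If its stump is not constant, the stump predicts $y$ on the decoy.

There are thus three types of rounds. In a *constant round*, the stump is constant. Every other round is a *$y$-indicator round* or a *$y$-decoy round*, according to the feature selected. We track
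$$\sigma_y=k\,D(R_y)/D(S_y),$$
the weight of $R_y$ in units of an average block. Initially $\sigma_y\le3\epsilon k$.

A constant round changes neither $\sigma_y$. A $y$-indicator round multiplies $\sigma_y$ by $e^{-2\alpha}$ and leaves $\sigma_{-y}$ unchanged. Neither type changes the relative weights within any $S_y$ or $R_y$.

**The opening rounds.** We claim that no decoy is selected until both $\sigma_y$ are below $10$. Until then, inductively, weights are uniform on each $R_y$, and $\rho\ge4.9/k$. By (S3), the weight of label $y$ in a $y$-decoy is at most $\rho/9+2\rho/3<0.8\rho$. By Lemma 1(b) and (c), a $y$-decoy favoring $y$ has gain at most $0.85\rho$, while one indicator has gain at least $0.94\rho$. This proves the claim.

These rounds preserve (I). Indeed, neither $\sigma_y$ increases, so $\rho\le3\epsilon$, and Lemma 2 applies with $\lambda=0.003$.

By Theorem 2, every round has $\alpha\ge\gamma^2/8$. A constant round leaves bias zero, so it cannot be followed by another. Hence both $\sigma_y$ fall below $10$ after finitely many rounds, possibly none. At that moment $|b|\le11/k$, by (S1) or by the last statement of Lemma 2.

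**The remaining rounds.** From that moment on, we maintain (I) together with
$$\sigma_+\sigma_-\le100,\qquad\sigma_+,\sigma_-\le30,\qquad|b|\le120/k.\tag3$$
Under these conditions, every indicator and decoy has weight at most $40/k$. Lemma 2 gives $\alpha\le240/k=\eta/2$ and preserves the bound on $b$. For large $k$ we have $e^{2\alpha}\le\omega$, so (F1) preserves the block condition in (I). The rest of (I) follows from Equation 3. It remains to control $\sigma_+$ and $\sigma_-$.

Consider a $y$-decoy round. By (S4), the unnormalized weight of each of $R_+$ and $R_-$ is multiplied by at most
$$\cosh\alpha-\eta\sinh\alpha\le1+\alpha^2-\eta\alpha\le e^{-\eta\alpha/2}.$$
The weight of $S_{-y}$ is multiplied by $e^{-\alpha}$. By (F2), the weight of $S_y$ is multiplied by at least $e^{\alpha-4\alpha/k}$. Since $\eta\ge8/k$, the round multiplies $\sigma_y$ by at most $e^{-\alpha}$ and $\sigma_{-y}$ by at most $e^{\alpha}$.

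Therefore *the product $\sigma_+\sigma_-$ never increases, and $\sigma_y$ can increase only in a $(-y)$-decoy round.*

To bound each factor, we compare gains more precisely. Let
$$F(u,v)=(u+v)\,\psi\Big(\frac{u-v}{u+v}\Big).$$
This function is homogeneous of degree one, is uniformly continuous on bounded sets, and satisfies $F(u,0)=u$. Call $2k\Delta$ the *score* of a feature. By Lemma 1(c), a set of weight at most $40/k$ with label weights $u,v$ has score $F(2ku,2kv)+O(1/k)$.

In units of $1/(2k)$, a block has weight $1+O(\omega-1+1/k)$, and $R_y$ has weight $\sigma_y+O(1/k)$. Take $\omega$ close enough to $1$ and $k$ large enough. Then Lemma 1(b) and (S4) give the following, each with error at most $0.005$.

- **(G1)** The indicator of $R_y$ has score $\sigma_y$.
- **(G2)** A $y$-decoy favoring $y$ has score at most $1+\sigma_y$.
- **(G3)** If $\sigma_{-y}\le\frac14$, some $y$-decoy has score at least $F(1+\sigma_y/2,\ \sigma_{-y}/2)$.

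If $\sigma_y\ge20$, then $\sigma_{-y}\le5$. By (G1) and (G2), no $(-y)$-decoy is selected, so $\sigma_y$ does not increase. If $\sigma_y<20$, its next value is at most $20e^\alpha\le30$. Thus Equation 3 and (I) hold forever.

**The indicators are eventually abandoned.** Choose $\tau\in(0,10^{-3}]$ such that $F(u,v)\ge u-0.01$ for $1\le u\le16$ and $0\le v\le5\tau$. Once $\sigma_+\sigma_-\le\tau$, two facts hold.

First, *$\sigma_y$ does not increase when $\sigma_y\ge\frac1{10}$.* In that case $\sigma_{-y}\le10\tau$. By (G3), some $y$-decoy has score at least $1.035$. By (G2), a selected $(-y)$-decoy would have score at most $1.015$. Since $e^\alpha\le2$, it follows that once $\sigma_y\le\frac15$, this remains true.

Second, *the indicator of $R_y$ is not selected when $\sigma_y\le\frac15$.* Its score is then at most $0.205$. If $\sigma_{-y}\ge\frac14$, the other indicator scores more. Otherwise (G3) and $\psi(r)\ge r^2/2$ give a decoy of score at least $\frac12(\frac79)^2-0.005>0.29$.

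Now suppose there were infinitely many $y$-indicator rounds. Each multiplies $\sigma_y$, and hence the product, by at most $e^{-\gamma^2/4}$. So eventually $\sigma_+\sigma_-\le\tau$. By the two facts, $\sigma_y$ must then stay above $\frac15$ forever. But in that case it never increases and so tends to zero, a contradiction. Hence there are only finitely many indicator rounds, and infinitely many decoy rounds.

If $m\ge Cq^6\ln N$, then initially $\sigma_\pm\le3\epsilon k\le\tau$. In this case the two facts show that there are no indicator rounds at all.

### 4.3 The Error on New Examples

Let $\theta_T$ be the contribution of the constant rounds to $f_T$, and let $U_T$ be the total weight of the indicator rounds. A new rare example with label $y$ and bits $z$ satisfies
$$yf_T(x)=y\theta_T+U_T+\sum_{a=1}^MA_{y,a}z_a,$$
where $A_{y,a}\ge0$ is the total weight of the decoy rounds with $a_y=a$. Choose $y=-1$ if $\theta_T\ge0$, and $y=+1$ otherwise. A new example lies in $R_y$ with probability $\epsilon/2$, and it is then misclassified whenever
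$$\sum_aA_{y,a}z_a\le-U_T .$$

If there are no indicator rounds, this event has probability at least $\frac12$ by symmetry, for every $T$.

In general, $U_T$ is bounded, while $\max_aA_{y,a}\to\infty$ for both labels. For large $T$, the event therefore occurs whenever the bit with the largest coefficient is $-1$ and the remaining sum is nonpositive. This has probability at least $\frac14$. The testing error is at least $\epsilon/8$ in either case, which gives our last result.

**Theorem 5** *For each criterion $\psi$ there are constants $c,C>0$ with the following property. Let $\gamma\le c$, $N\ge\gamma^{-C}$ and $m\ge C\gamma^{-4}\ln(1/\gamma)$. There is a distribution with $N$ features and margin $\gamma$ such that, with probability at least $0.9$ over $m$ examples, AdaBoost with Tree$(\psi,1)$ has testing error at least*
$$c\,\min\Big\{1,\ \frac{\ln N}{\gamma^4m}\Big\}$$
*for all sufficiently large $T$. If $m\ge C\gamma^{-6}\ln N$, this holds for all $T$ simultaneously.*

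For example, take $m=\lceil\gamma^{-4}\ln N\rceil$. The testing error of stumps chosen by information gain eventually stays above a constant. On the same distribution, the bound of [6] gives testing error $O(\gamma^2\ln(1/\gamma))$ for the Error learner.

## 5 Conclusions

The stall that Aslam observed is possible below the margin $\gamma^*\approx0.5546$ and impossible above it. Majority labels prevent the stall, but for stumps they turn $\gamma^{-2}$ into $\gamma^{-4}$, both in the number of rounds and in the number of examples. In each lower bound, the criterion prefers a small, nearly pure leaf to a broad, weak correlation, and a single weight $\alpha_t$ cannot exploit that leaf.

These are worst-case results, and we have not measured how often the effect arises on natural data. We also leave open convergence at exactly $\gamma=\gamma^*$, the logarithmic gap between Theorems 4 and 5, and the testing error of deeper trees.

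## References

[1] Javed A. Aslam. Improving algorithms for boosting. In *Proceedings of the Thirteenth Annual Conference on Computational Learning Theory*, 2000.

[2] Leo Breiman, Jerome Friedman, Richard Olshen, and Charles Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[3] Yoav Freund and Robert Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[4] Allan Grønlund, Lior Kamma, Kasper Green Larsen, Alexander Mathiasen, and Jelani Nelson. Margin-based generalization lower bounds for boosted classifiers. In *Advances in Neural Information Processing Systems 32*, 2019.

[5] Kohei Hatano and Manfred K. Warmuth. Boosting versus covering. In *Advances in Neural Information Processing Systems 16*, 2003.

[6] Mikael Møller Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.

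[7] Mikael Møller Høgsgaard, Kasper Green Larsen, and Martin Ritzert. AdaBoost is not an optimal weak to strong learner. In *Proceedings of the Fortieth International Conference on Machine Learning*, 2023.

[8] Michael Kearns and Yishay Mansour. On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 58(1):109–128, 1999.

[9] J. R. Quinlan. Bagging, boosting, and C4.5. In *Proceedings of the Thirteenth National Conference on Artificial Intelligence*, 1996.

[10] Cynthia Rudin, Ingrid Daubechies, and Robert Schapire. The dynamics of AdaBoost: cyclic behavior and convergence of margins. *Journal of Machine Learning Research*, 5:1557–1595, 2004.

[11] Robert Schapire, Yoav Freund, Peter Bartlett, and Wee Sun Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26(5):1651–1686, 1998.
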